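# THE PRICE OF LINEAR PROGRAMMING IN SEPARATING VARYING FROM CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized quantile regression remains a linear program if the spline coefficients of a varying effect are penalized by their $L_1$ norm instead of their $L_2$ norm. We ask how much power this costs, and how large a linear program must be to recover it. We treat least squares and quantile regression with a fixed number of covariates, errors independent of a regular design, and coefficients of Hölder smoothness $r>3/2$. If the dual ball of the penalty is described by $m$ inequalities and $d$ auxiliary variables, put $\Lambda=(d+1)^{1/2}[1+\log\{m/(d+1)\}]$. For penalty levels that do not depend on the responses, and under growth conditions on $\Lambda$ and the number of knots, variation of smaller order than $(n\Lambda)^{-r/(2r+1)}$ cannot be detected uniformly, even with the usual adaptive weights. With a suitable number of knots, a randomized $L_1$ penalty with $d$ extra terms, applied to one effect at a time, attains this rate. Thus the best rate for the plain $L_1$ norm, over all bases, is $(n\log n)^{-r/(2r+1)}$, while twice as many terms give the nonparametric testing rate $n^{-2r/(4r+1)}$. The lower bound rests on a Gaussian anti-concentration inequality for projections of polyhedra.

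*Key words and phrases:* Anti-concentration, B-spline, extended formulation, generalized LASSO, quantile regression, separation rate.

## 1. Introduction

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be a random sample from the varying coefficient model
$$Y_i=X_i^T\alpha(U_i)+e_i,\tag{1.1}$$
where $X_i=(1,X_i^{(1)},\dots,X_i^{(p)})^T$, $U_i\in[0,1]$, and $\alpha=(\alpha_0,\dots,\alpha_p)^T$ is smooth. A basic task is to find the set $V$ of those $k\ge1$ for which $\alpha_k$ is not constant. Xia, Zhang, and Tong (2004) did this by cross-validation, and Leng (2009) by penalization.

Tang, Wang, Zhu, and Song (2012) gave one procedure for both least squares and quantile regression. They transform the B-spline basis by a matrix $G$ so that its first element is constant, and penalize the remaining $q$ coefficients as a group. To allow linear programming, they replace the $L_2$ norm of Yuan and Lin (2006) by an adaptively weighted $L_1$ norm. This norm depends on $G$, which they leave unspecified. Their theory concerns fixed coefficient functions, so it does not reveal the effect of either choice on weak signals. Does the $L_1$ norm lose power? If so, can a better $G$, or a slightly larger linear program, repair the loss?

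Several results bear on these questions. The optimal rate for detecting a smooth signal is $n^{-2r/(4r+1)}$ (Ingster (1993)); for tests in (1.1), see Fan, Zhang, and Zhang (2001) and Kim (2007). Sardy, Giacobino, and Diaz-Rodriguez (2017) viewed penalized estimators as tests. The LASSO corresponds to a maximum test, which is weak against dense alternatives (Arias-Castro, Candès, and Plan (2011)). On the geometric side, an $L_1$ norm with $2q$ terms can approximate the $L_2$ norm within a constant factor (Kashin (1977)), but a chi-squared statistic has relative fluctuations of order only $q^{-1/2}$. The construction of Ben-Tal and Nemirovski (2001) reaches that accuracy with $O(q\log q)$ auxiliary variables.

In this paper we determine the trade-off between the size of the program and the separation rate. Under the assumptions of Section 3, and for penalty levels not depending on the responses, no choice of $G$ improves on $(n\log n)^{-r/(2r+1)}$. With $d<q$ additional terms, the factor $\log n$ can be replaced by one of order $(d+1)^{1/2}\log\{2q/(d+1)\}$. A randomized penalty attains this, and no linear program of the same size does better.

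The main tool is an inequality for polyhedra described with auxiliary variables. The closest earlier result is Proposition 69 of De, Nadimpalli, and Servedio (2023), which builds on Nazarov (2003). It bounds the growth of Gaussian measure under dilation by a multiple of the logarithm of the number of facets. Here that gives a factor $d+1$, and leaves open whether about $q^{1/2}$ auxiliary variables suffice for the testing rate. We obtain the sharp factor $(d+1)^{1/2}$.

Section 2 introduces the penalties, Section 3 states the results, and the Appendix contains the proofs.

## 2. Polyhedral Group Penalties

### 2.1. The penalized estimator

We write $|\cdot|$ for the Euclidean norm. Take splines of fixed degree $\hbar$ with $k_n$ equally spaced interior knots, and put $q=k_n+\hbar$. In any basis $(1,\bar\pi^T)^T$ of the spline space, $\alpha_k$ is approximated by $\gamma_{k,1}+\bar\pi^T\gamma_{k*}$, with $\gamma_{k*}\in\mathbb R^q$. Let $\Pi_i$ be the resulting design vector, and $\Pi_{k*}$ the $n\times q$ matrix with rows $X_i^{(k)}\bar\pi(U_i)^T$. The loss $g(t)$ is $t^2/2$ for least squares and $\{\tau-I(t<0)\}t$ for the $\tau$th quantile.

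For a set $J\subset\{1,\dots,p\}$, let $\hat\gamma$ minimize
$$\sum_{i=1}^ng(Y_i-\Pi_i^T\gamma)+\sum_{k\in J}\lambda_k\frac{\Omega_k(\gamma_{k*})}{\nu_k(\tilde\gamma_{k*})^{\kappa}}.\tag{2.1}$$
Here $\Omega_k$ and $\nu_k$ are norms, $\lambda_k>0$, $\tilde\gamma$ is an unpenalized estimator, and $\kappa\in[0,1]$ is fixed. A zero denominator forces $\gamma_{k*}=0$. The choices $(\lambda_k,\Omega_k,\nu_k)$ may depend on the design, the error distribution and external randomization, but not on the responses.

Put $\hat V_J=\{k\in J:\hat\gamma_{k*}\ne0\}$. The *joint* procedure reports $\hat V=\hat V_{\{1,\dots,p\}}$, and the *one-at-a-time* procedure reports $\hat V=\bigcup_k\hat V_{\{k\}}$. Step 1 of Tang et al. (2012) is the joint procedure with $\kappa=1$ and $\Omega_k=\nu_k=\|\cdot\|_1$. Their later steps never restore a variation that this step has removed.

### 2.2. The size of a penalty

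A polyhedron has *size* $(m,d)$, where $m>d\ge0$, if it can be written with $m$ inequalities as
$$K=\{z:\ Az+Bv\le b\ \text{ for some }v\in\mathbb R^d\}.\tag{2.2}$$
A norm $\Omega$ has size $(m,d)$ if the unit ball of its dual norm $\Omega^\circ$ does. Then $\Omega(\gamma)=\max\{\gamma^Tz:Az+Bv\le b\}$, and for quantile loss (2.1) is a linear program. Define
$$L=1+\log\frac{m}{d+1},\qquad \Lambda=\Lambda(m,d)=(d+1)^{1/2}L.\tag{2.3}$$

The main example is the generalized LASSO penalty $\|D\gamma\|_1$ (Tibshirani and Taylor (2011)), where $D$ is $(q+d)\times q$ of rank $q$. Its dual ball is $\{D^Ty:\|y\|_\infty\le1\}$. The solutions of $D^Ty=z$ have $d$ free parameters, so the size is $(2q+2d,d)$. In quantile regression, each row of $D$ amounts to two pseudo-observations. Changing $G$ transforms $\gamma_{k*}$ by an invertible matrix, so every choice of $G$ has $d=0$.

### 2.3. A randomized $L_1$ penalty

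Let $\mathcal M\subset\mathbb R^n$ be the column space of the spline design, and $\mathcal M_0$ the subspace in which $\gamma_{k*}=0$ for $k\in J$. Let $H$ and $H_0$ be the orthogonal projections onto them, and $Q=H-H_0$.

Fix $0\le d<q$. Independently of the data and of $\tilde\gamma$, draw a uniformly distributed $(q+d)\times q$ matrix $O$ with orthonormal columns. For $J=\{k\}$, take
$$\Omega_k(\gamma)=\nu_k(\gamma)=\|O\Sigma_k^{1/2}\gamma\|_1,\qquad \Sigma_k=\Pi_{k*}^TQ\Pi_{k*}.\tag{2.4}$$
When $d=0$, this is a random choice of $G$.

## 3. Asymptotic Properties

The variation of a coefficient is measured by $\Delta(\alpha_k)=\min_{c\in\mathbb R}\|\alpha_k-c\|_{L_2[0,1]}$. We write $a_n\asymp b_n$ for sequences of the same order. The numbers $q,m,d$ are nonrandom and may depend on $n$. Our assumptions are as follows.

A1. The number $p$ is fixed, and $\alpha\in\mathcal H$, the set of vectors whose components have Hölder norm of order $r$ at most a fixed positive constant. Here $3/2<r\le\hbar+1$.

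A2. $X_i$ is bounded, the eigenvalues of $E(X_iX_i^T\mid U_i=u)$ are bounded away from zero uniformly in $u$, and the density of $U_i$ lies between two positive constants.

A3. The errors are independent of the design and have a fixed common distribution. For least squares, it has mean zero, positive variance and a finite fourth moment. For quantile regression, it has $\tau$th quantile zero and a Lipschitz density $f$ with $f(0)>0$.

A4. $n^{1/(2r+1)}=O(q)$ and $q^3\log^2n=o(n)$.

**Theorem 1.** *Suppose A1–A4 hold and $q^4\log^2n=o(n)$. Fix $J$ and $k_0\in J$. Let every $\Omega_k$ have size $(m,d)$ with $\Lambda\le n$, and let the $\nu_k$ be arbitrary norms. Let $\eta_n$ be the probability that $\hat V_J\neq\emptyset$ when $\alpha=0$. There are constants $\epsilon_0,C>0$, not depending on the penalty, with the following property. For each $\epsilon\in(0,\epsilon_0)$ and all large $n$, some $\alpha\in\mathcal H$, whose only nonzero component is $\alpha_{k_0}$, satisfies*
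$$\Delta(\alpha_{k_0})\ge\epsilon(n\Lambda)^{-r/(2r+1)},\qquad P_\alpha(\hat V_J\ne\emptyset)\le C(\eta_n^{1/2}+\epsilon)+o(1).$$

**Theorem 2.** *Suppose A1–A4 hold, $0\le d<q$, $\Lambda=\Lambda(2q+2d,d)$, and $(n\Lambda)^{1/(2r+1)}=O(q)$. Use the one-at-a-time procedure with (2.4). For each $\eta>0$ there are a nonrandom common penalty level $\lambda_n$ and a constant $C$ such that, for all large $n$, $P_\alpha(\hat V=V)\ge1-\eta$ whenever $\alpha\in\mathcal H$ and*
$$\Delta(\alpha_k)\ge C\Big(\frac q{n\Lambda}\Big)^{1/2}\quad\text{for all }k\in V.$$
*The probability includes the draw of $O$.*

Say that a procedure *separates at rate $\rho_n$* if, for each $\eta>0$, it can be tuned to satisfy the conclusion of Theorem 2 with threshold $C\rho_n$. The two bounds meet when $q\asymp(n\Lambda)^{1/(2r+1)}$. Since $\Lambda(2q+2d,d)=O(q^{1/2})$, such a choice has $q=O(n^{2/(4r+1)})$. Substitution gives the following.

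**Corollary 1.** *Suppose A1–A3 hold, and consider joint and one-at-a-time procedures.*

(a) *Let $r>7/4$, $0\le d<q$, $\Lambda=\Lambda(2q+2d,d)$ and $q\asymp(n\Lambda)^{1/(2r+1)}$. The best separation rate among penalties of size $(2q+2d,d)$ is $(n\Lambda)^{-r/(2r+1)}$, and (2.4) attains it.*

(b) *For the plain $L_1$ norm, the best rate over all possibly random $G$, and all $q$ allowed in Theorem 1, is $(n\log n)^{-r/(2r+1)}$.*

(c) *Let $q\asymp n^{2/(4r+1)}$. If $d<q$ and $d\asymp q$, then (2.4) separates at rate $n^{-2r/(4r+1)}$. If $r>7/4$, no penalty with $m=O(q)$ and $d=o(q)$ does so.*

For twice differentiable coefficients, the plain $L_1$ norm therefore needs variation of order $(n\log n)^{-2/5}$. Adding any fixed proportion of terms reduces this to $n^{-4/9}$.

The reason is that a small variation spread over the whole index range acts on the score like a slight increase in the noise variance. It is detected only if the Gaussian measure of the dual ball changes quickly under dilation. The next theorem determines how quickly this can happen.

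**Theorem 3.** *Let $K$ be a polyhedron of size $(m,d)$, in any dimension, with the origin in its interior. If $\zeta$ is standard normal, then for all $\delta>0$,*
$$P\{\zeta\in\exp(\delta)K\}-P(\zeta\in K)\le35(\delta\Lambda)^{1/2}.\tag{3.1}$$
*Conversely, for $q\ge36$ and $0\le d<q$, some symmetric polytope in $\mathbb R^q$ of size $(2q+2d,d)$ makes the left side at least $1/2$ at $\delta=C/\Lambda$, with $C$ an absolute constant.*

**Remark 1.** Theorem 1 does not cover levels chosen from the responses, for instance by an information criterion. Some such restriction is necessary, since an arbitrary response-dependent $\lambda_k$ can encode any test. In Theorem 2, $\lambda_n$ depends on the error distribution and the constants in the assumptions. We do not claim that a single realization of $O$ works for all $\alpha$.

## Appendix

Constants $c,C>0$ may change from line to line.

### A.1. Auxiliary results

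We use the following published facts, in which $\zeta$ is standard normal in $\mathbb R^N$.

(F1) For Lipschitz $W:\mathbb R^N\to\mathbb R^N$ and $\chi:\mathbb R^N\to\mathbb R$, put $S=\zeta^TW-\operatorname{div}W$. Then $E(\chi S)=E(W^T\nabla\chi)$ by integration by parts, and $ES^2=E|W|^2+E\operatorname{tr}\{(\nabla W)^2\}$ (Bellec and Zhang (2021, Theorem 2.1)).

(F2) Symmetric convex sets, and hence their complements, are nonnegatively correlated under a centered Gaussian law (Royen (2014)). Translating a symmetric convex set by $tv$ gives a probability that is nonincreasing in $t\ge0$ (Anderson (1955)).

(F3) If $\xi=\sum_i\xi_i$ has independent centered summands and identity covariance, then $|P(\xi\in A)-P(\zeta\in A)|\le CN^{1/4}\sum_iE|\xi_i|^3$ for convex $A$ (Bentkus (2005)). Also $P\{\operatorname{dist}(\zeta,\partial A)\le x\}\le CN^{1/4}x$, by the perimeter bound of Ball (1993).

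(F4) For $\varphi$ in the Gaussian Sobolev space,
$$\operatorname{var}\varphi(\zeta)\le C\sum_j\frac{\|\partial_j\varphi\|_2^2}{1+\log(\|\partial_j\varphi\|_2/\|\partial_j\varphi\|_1)},$$
with norms taken under the Gaussian law (Talagrand (1994), Cordero-Erausquin and Ledoux (2012)).

For a knot interval $I$, let $\mathcal M_I$ consist of the vectors with entries $X_i^T\beta(U_i)$ for $U_i\in I$ and zero otherwise, where $\beta$ is a vector of polynomials of degree at most $\hbar$. Let $H_I$ project onto $\mathcal M_I$.

**Lemma A.1.** Under A2 and A4, with probability tending to one, every $I$ contains at most $Cn/q$ of the $U_i$, and for all such $\beta$,
$$\sum_{U_i\in I}\{X_i^T\beta(U_i)\}^2\ge c\,\frac nq\,\sup_I|\beta|^2 .$$

**Proof.** Use monomials rescaled to $I$. The Gram matrix multiplied by $q/n$ has bounded dimension, and its expectation has eigenvalues bounded away from zero. By Bernstein's inequality, a fixed deviation in an entry has probability at most $2\exp(-cn/q)$. One entry is the rescaled count. A union bound completes the proof. ∎

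From now on we condition on such a design. Since $\mathcal M\subset\bigoplus_I\mathcal M_I$,
$$|Hy|^2\le\sum_I|H_Iy|^2,\qquad \|v\|_\infty^2\le \frac{Cq}n|v|^2\ \ (v\in\mathcal M_I),\qquad H_{ii}\le \frac{Cq}n.\tag{A.1}$$
Put $a_i=X_i^T\alpha(U_i)$. Each $\alpha_k$ has a spline approximation with uniform error $Cq^{-r}$, exact for constants (Schumaker (1981, Chap. 6)). These give $a^*\in\mathcal M$ with $\|a-a^*\|_\infty\le Cq^{-r}\le C(q/n)^{1/2}$.

Let $\hat s$ be the residual vector $(I_n-H_0)Y$ for least squares. For quantile regression, let it be the vector of rank scores (Gutenbrunner and Jurečková (1992)), which maximizes $s^TY$ over $s\in[\tau-1,\tau]^n$ with $H_0s=0$. Define
$$T_k=\Omega_k^\circ(\Pi_{k*}^T\hat s)\,\nu_k(\tilde\gamma_{k*})^\kappa .$$

**Lemma A.2.** Almost surely, $\hat V_J=\emptyset$ if $T_k<\lambda_k$ for all $k\in J$, and $\hat V_J\ne\emptyset$ if $T_k>\lambda_k$ for some $k\in J$.

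**Proof.** Minimize the loss over the unpenalized parameters. The result is convex in $(\gamma_{k*})_{k\in J}$, with gradient $(-\Pi_{k*}^T\hat s)_{k\in J}$ at zero. For quantile loss this follows from linear programming duality, since $Y$ has a density and so $\hat s$ is almost surely unique. The claim is the subgradient condition at zero. ∎

Put $(\psi_i,f_0)=(e_i,1)$ for least squares and $(\psi_i,f_0)=(\tau-I(e_i<0),f(0))$ for quantile regression. Let $\sigma^2=\operatorname{var}\psi_i$, let $\tilde a$ be the unpenalized fitted vector, and set
$$\mu=f_0Ha/\sigma,\quad \xi=H\psi/\sigma,\quad Z=\mu+\xi,\quad Z'=Q\hat s/\sigma,\quad Z''=f_0\tilde a/\sigma .$$
Since $\psi_i$ has four moments, $|\xi|^2$ and $|Q\xi|^2$ have variance $O(q)$. Hence $|\xi|\le Cq^{1/2}$ with probability tending to one, and
$$|QZ|^2=|J|q+|Q\mu|^2+O_p(q^{1/2}+|Q\mu|).\tag{A.2}$$
These and later probability statements are uniform over $\alpha\in\mathcal H$ and the designs of Lemma A.1. Put $\delta_n=q^{3/4}n^{-1/4}\log^{1/2}n$, which tends to zero by A4.

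**Lemma A.3.** Suppose A1–A4 hold and fix $B>0$. With probability tending to one, $|Z''-Z|\le C\delta_n$, and $|Z'-QZ|\le C\delta_n$ whenever $\min(|Z'|,|QZ|)\le Bq^{1/2}$.

**Proof.** For least squares both differences vanish. For quantile loss, define $\ell(z)=f_0\sigma^{-2}\sum_ig(Y_i-\sigma z_i/f_0)$ on $\mathcal M$. We first show that, with probability tending to one,
$$|y-(z-Z)|\le C\delta_n\quad\text{for all }|z-Z|\le3Bq^{1/2}\text{ and }y\in\partial\ell(z).\tag{A.3}$$

Put $t=\sigma z/f_0-a$. Then $y=-Hs/\sigma$ for some $s$ with $I(e_i<t_i)\le\tau-s_i\le I(e_i\le t_i)$, so
$$y-(z-Z)=-H(s-\psi+f_0t)/\sigma.$$
On the event $|\xi|\le Cq^{1/2}$ we have $|t|\le Cq^{1/2}$. Let $t_I=\max_{U_i\in I}|t_i|$. Applying (A.1) to $t+a-a^*\in\mathcal M$ on each interval gives $\sum_It_I^2\le Cq^2/n=o(1)$.

Let $v$ be the positive or negative part of an element of a fixed orthonormal basis of $\mathcal M_I$. For fixed $t$, the sum $\sum_iv_i\{I(e_i\le t_i)-I(e_i\le0)\}$ has variance at most $Ct_I$ and summands bounded by $C(q/n)^{1/2}$. Its mean differs from $f_0v^Tt$ by at most $C(n/q)^{1/2}t_I^2$.

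The restrictions to $I$ of the possible $t$ with $t_I\le1$ lie in an affine space of bounded dimension. They have a $1/n$-net in the maximum norm of size polynomial in $n$. Apply Bernstein's inequality for all $I$, all $v$, and all net points shifted by $\pm2/n$ in every coordinate. Monotonicity of the indicators then gives, simultaneously for all $t$ and $s$,
$$|H_I(s-\psi+f_0t)|\le C\{(t_I\log n)^{1/2}+(q/n)^{1/2}\log n+(n/q)^{1/2}t_I^2\}.$$
The squares sum to at most $C(q^{3/2}n^{-1/2}\log n+q^2n^{-1}\log^2n+q^3/n)\le C\delta_n^2$. By (A.1), this proves (A.3).

Subgradients are monotone along rays from $Z$. Hence, outside the ball in (A.3), every subgradient has length at least $3Bq^{1/2}-C\delta_n$. Since $0\in\partial\ell(Z'')$, the first claim follows.

Let $z_0$ minimize $\ell$ on $\mathcal M_0$. Complementary slackness gives $-Z'\in\partial\ell(z_0)$. If $|Z'|\le Bq^{1/2}$, then $z_0$ lies in the ball. If $|QZ|\le Bq^{1/2}$, the same ray argument within $\mathcal M_0$ gives $|z_0-H_0Z|\le Bq^{1/2}$, and again $z_0$ lies in the ball. Applying $Q$ in (A.3) proves the second claim. ∎

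The dual norm of $x\mapsto\|Ox\|_1$ is $\|x\|_O=\min\{\|y\|_\infty:O^Ty=x\}$. We study it through the facets of a Gaussian polytope, an approach used by Fleury (2012). Kur and Pathak (2026) obtain fluctuations of the same order as below for the length of a point sampled from this polytope. We need its radius in a fixed direction.

**Lemma A.4.** Let $q\ge36$, $0\le d<q$ and $\Lambda=\Lambda(2q+2d,d)$. If $\zeta$ is standard normal in $\mathbb R^q$ and independent of $O$, then $\operatorname{var}(\log\|\zeta\|_O)\le C\Lambda^{-2}$. The same bound holds with $\zeta$ replaced by a fixed nonzero vector.

**Proof.** By rotation invariance, $\|\zeta\|_O$ has the law of $|\zeta|\,\|x\|_O$ for a fixed unit vector $x$. The factors are independent, so the first claim implies the second.

Put $m_0=q+d$, $d_1=d+1$ and $L_0=1+\log(m_0/d_1)\asymp L$. Let $A$ be an $m_0\times d_1$ standard Gaussian matrix with rows $A_i$. Write $\zeta=O^Ty$ with $y$ standard normal and independent of $O$. Since $\ker O^T$ is a uniformly distributed $d$-dimensional subspace, $\|\zeta\|_O$ has the law of
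$$R=\min\{\|Ax\|_\infty:x_1=1\}.$$

By duality, $R$ is the radius of $\operatorname{conv}\{\pm A_i\}$ along the first coordinate vector $\iota$. Almost surely $R\iota$ lies inside a facet with $d_1$ vertices. Take these as the rows of a matrix $M$. Then $R\iota=M^Tw$ for a probability vector $w$, and the hyperplane of the facet is at distance $h=1/|M^{-1}\mathbf 1|$ from the origin.

Differentiating $1/R=\iota^TM^{-1}\mathbf 1$ gives $\partial\log R/\partial M=w(M^{-1}\mathbf 1)^T$. Thus $|\nabla\log R|=|w|/h$, and by symmetry each partial derivative with respect to $A$ is nonzero with probability at most $d_1/m_0$. By (F4) and the Cauchy–Schwarz inequality,
$$\operatorname{var}(\log R)\le CL_0^{-1}E(|w|^2h^{-2}).\tag{A.4}$$
Here (F4) is applied to truncations of $\log R$. This is legitimate because $\log R$ is locally Lipschitz off the rank-deficient matrices, which have codimension $q\ge2$, and the right side is shown below to be finite.

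Replacing $\iota$ by an independent standard normal direction $x$ leaves the law of $(|w|,h)$ unchanged. Put $\Psi(h)=P\{|N(0,1)|\le h\}$. Given $d_1$ signed rows, they form a facet with probability $\Psi(h)^{q-1}$. Summing over their choices, for $\varphi\ge0$,
$$
\begin{aligned}
E\varphi(|w|,h)&=\binom{m_0}{d_1}2^{d_1}E\big[\varphi(|w|,h)\,I(M^{-T}x>0)\,\Psi(h)^{q-1}\big]\\
&=\text{const}\cdot E\Big[|\det M|\,\Psi(h)^{q-1}\int\varphi(|w|,h)\,|M^Tw|^{-d_1}\,dw\Big].
\end{aligned}\tag{A.5}
$$
On the right, $M$ is a standard Gaussian square matrix. In the first line $w$ is $M^{-T}x$ normalized to sum to one. The second follows by substituting $x=\rho M^Tw$, with $w$ in the simplex, and integrating over $\rho>0$.

We claim that
$$E(|w|^2\mid h)\le2/(d_1+1).\tag{A.6}$$
This is trivial for $d_1=1$. Otherwise write the Gaussian matrix as $M=\mathbf 1b^T+M_c$, where the average row $b$ is independent of $M_c$. Let $u$ be a unit vector spanning $\ker M_c$, and $b_\perp=b-(u^Tb)u$. Then $h=|u^Tb|$, the ratio $|\det M|/h$ is a function $J_0(M_c)$, and $b_\perp$ is centered Gaussian given $(M_c,h)$. By (A.5), with the vertices in random order, the density of $w$ given $h$ is proportional to
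$$E\Big[J_0(M_c)\big\{h^2+|b_\perp+M_c^T(w-\mathbf 1/d_1)|^2\big\}^{-d_1/2}\Big].$$
Orthogonal maps fixing $\mathbf 1$, applied to $M_c$ on the left, preserve its law, $u$ and $J_0$. So this density depends only on $|w-\mathbf 1/d_1|^2=|w|^2-1/d_1$. By Anderson's inequality it is nonincreasing in that quantity. The mean of $|w|^2$ is therefore at most its value $2/(d_1+1)$ under the uniform law, which proves (A.6).

Finally, $P(M^{-T}x>0)=2^{-d_1}$ and $q-1\ge m_0/3$, so (A.5) gives
$$P(h\le t)\le\exp(d_1L_0)\Psi(t)^{m_0/3}.$$
For a small absolute $c$, the number $t_0=cL_0^{1/2}$ satisfies
$$-\log\Psi(t_0)\ge6L_0\exp(1-L_0)=6d_1L_0/m_0.$$
This follows from the normal tail estimate for large $L_0$, and from $\Psi(t)\le t$ for bounded $L_0$. As $m_0\ge36$, for $t\le t_0$ we get
$$P(h\le t)\le\Psi(t)^{m_0/6}\le t^3\Psi(t_0)^{m_0/12}\le t^3\exp(-L_0/2).$$
Hence $Eh^{-2}\le t_0^{-2}+2t_0\exp(-L_0/2)\le C/L_0$. With (A.4) and (A.6), this yields $\operatorname{var}(\log R)\le C/(d_1L_0^2)$. ∎

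### A.2. Proof of Theorem 3 in three steps

Put $d_1=d+1$ and $\beta=L/d_1$. For $s>0$, let $v_s(z)$ be $z$ minus its Euclidean projection onto $sK$, and define
$$w_s=\exp(-\beta|v_s|^2/2),\qquad W_s=w_sv_s.$$
Expectations are taken at $z=\zeta$.

**(I) Counting faces.** Fix $s$ and omit it from the notation. For almost every $z$, the derivative $\nabla v(z)$ is the orthogonal projection $P_z$ onto the normal space of the face whose relative interior contains $z-v(z)$; compare Meyer and Woodroofe (2000). Moreover $P_zv=v$. Let $j(z)$ be the rank of $P_z$.

A face of $K$ of codimension $j\ge1$ lifts to a face of $\{(z,v):Az+Bv\le b\}$ of codimension at most $j+d$. The lifted face is determined by at most $j+d$ tight constraints. The number of faces of codimension $j$ is thus at most
$$\sum_{i\le j+d}\binom mi\le\Big(\frac m{d_1}\Big)^{j+d}\Big(1+\frac{d_1}m\Big)^m\le\exp\{(j+d)L\}.$$
Let $\Xi$ be the maximum of $\{|P\zeta|^2-12(j+d)L\}_+$ over the proper faces, where $P$ is the normal projection of the face and $j$ its rank. Since $x_+\le4\exp(x/4)$ and $E\exp(|P\zeta|^2/4)=2^{j/2}$,
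$$E\,\Xi\le4\sum_{j\ge1}2^{j/2}\exp(-2j)\le1.$$
Also,
$$\zeta^Tv\le\frac{|P_\zeta\zeta|^2}{24L}+6L|v|^2\le\frac{j(\zeta)+d}2+\frac{\Xi}{24}+6L|v|^2.\tag{A.7}$$

**(II) Two moment bounds.** The field $W$ is Lipschitz, with $\nabla W=w(P_z-\beta vv^T)$. By (F1) with $\chi=1$,
$$E(w\zeta^Tv)=E(wj)-E(w\beta|v|^2).$$
Since $w\beta|v|^2\le1$, (A.7) gives $E(wj)\le1+E(wj)/2+d/2+1/24+6d_1$. Consequently
$$E(w\zeta^Tv)\le E(wj)\le15d_1.\tag{A.8}$$
Further, $|W|^2\le1/\beta\le d_1$ and $\operatorname{tr}\{(\nabla W)^2\}\le w^2(j+\beta^2|v|^4)\le wj+1$. By (F1),
$$E(\zeta^TW-\operatorname{div}W)^2\le17d_1.\tag{A.9}$$

Now let $s$ vary. Differentiating $|v_s|^2=\min_{x\in K}|z-sx|^2$ gives
$$0\le s\,\partial_sw_s=\beta w_sv_s^T(z-v_s)\le\beta w_sz^Tv_s.$$
By (A.8), for $s'<s$,
$$E(w_s-w_{s'})\le15L\log(s/s').\tag{A.10}$$

**(III) The measure of the shell.** We may assume $x=\delta\Lambda\le1$. Put $\epsilon=x^{1/2}/L\le1$, and take $v,w,W$ at $s=\exp(-\epsilon)$. Let $F(z)=\inf\{t>0:z\in tK\}$, and let $\mathcal A=\{1<F<\exp(\delta)\}$. Since $w_{\exp(\delta)}\ge w$ everywhere and $w_{\exp(\delta)}=1$ on $\mathcal A$, (A.10) gives
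$$E\{(1-w)I_{\mathcal A}\}\le15L(\delta+\epsilon)\le30x^{1/2}.$$

Let $\chi$ be $\log F$ truncated to $[0,\delta]$, minus $\delta/2$. It is Lipschitz, and $\nabla\chi=I_{\mathcal A}\nabla F/F$ almost everywhere. On $\mathcal A$, convexity gives
$$v^T\nabla F\ge F(z)-F(z-v)\ge F(z)-\exp(-\epsilon)\ge\epsilon F(z)/2.$$
By (F1) and (A.9),
$$\frac\epsilon2E(wI_{\mathcal A})\le E(W^T\nabla\chi)\le\frac\delta2(17d_1)^{1/2}.$$
So $E(wI_{\mathcal A})\le(17x)^{1/2}$. Adding the two bounds proves (3.1), because the boundaries have measure zero.

For the converse, Lemma A.4 provides a value of $O$ with $\operatorname{var}(\log\|\zeta\|_O\mid O)\le C\Lambda^{-2}$. By Chebyshev's inequality, a suitable ball of $\|\cdot\|_O$ has the stated property. ∎

### A.3. Proof of Theorem 1 in three steps

Put $q_0=\lceil(n\Lambda)^{1/(2r+1)}\rceil=O(n^{1/2})$. With probability tending to one, each of the $q_0$ equal subintervals of $[0,1]$ contains at most $Cn/q_0$ of the $U_i$. Condition on a design with this additional property and on the external randomization. Let $\eta$ be the conditional probability of $\hat V_J\ne\emptyset$ when $\alpha=0$.

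**(I) Gaussian reduction.** For $z\in\mathcal M$, put $F_k(z)=\Omega_k^\circ(\sigma\Pi_{k*}^TQz)$. Let $N_k(z)$ be the $\nu_k$-norm of the block $\gamma_{k*}$ in the coefficient vector of $\sigma z/f_0$. These are nonzero seminorms, the balls of $F_k$ have size $(m,d)$, and
$$T_k=F_k(Z'+H_0Z)\,N_k(Z'')^\kappa.$$

Suppose $|\mu|=O(q^{1/2})$. By Lemma A.3, both arguments are within $C\delta_n$ of $\mu+\xi$ with probability tending to one. Let $\zeta$ be standard normal on $\mathcal M$. By (A.1), the two errors in (F3), with $x=C\delta_n$, are $O(q^{7/4}n^{-1/2})$ and $O(q^{1/4}\delta_n)$. Both tend to zero, because $q^4\log^2n=o(n)$.

A neighborhood of the boundary of a convex set is a difference of convex sets, so it has vanishing probability under $\xi$ as well. Thus the joint distribution function of $F_k(Z')$ and $N_k(Z'')$ differs from that of $F_k(\mu+\zeta)$ and $N_k(\mu+\zeta)$ by $o(1)$, uniformly in its arguments and in the norms.

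**(II) The null.** Let $\eta'=\eta+o(1)>0$ include the approximation error. We may assume $\eta'<1$, since otherwise the bound in (III) is trivial. Choose $b_k$ with $P\{N_k(\zeta)>b_k\}=\eta'^{1/2}$, and put $t_k=\lambda_k/b_k^\kappa$. By Lemma A.2 and (I),
$$P\{F_k(\zeta)>t_k,\ N_k(\zeta)>b_k\}\le\eta'.$$
The correlation inequality in (F2) now removes the adaptive weight:
$$P\{F_k(\zeta)>t_k\}\le\eta'^{1/2}.\tag{A.11}$$

**(III) The alternative.** Take a smooth $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Set
$$\alpha_{k_0}(u)=2^{r+1}\epsilon\,q_0^{-r}\sum_{l=1}^{q_0}\theta_l\,\phi(q_0u-l+1),$$
and let the other components vanish. Draw $\theta$ from the standard normal law conditioned on $\|\theta\|_\infty\le1$.

For $\epsilon_0$ small, $\alpha\in\mathcal H$ and $|\mu|^2\le Cnq_0^{-2r}=O(q)$. The coordinates of $\theta$ are independent with $E\theta_l^2>1/4$. Hence $\Delta(\alpha_{k_0})\ge\epsilon(n\Lambda)^{-r/(2r+1)}$ with probability tending to one.

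We have $\mu=\Gamma\theta$ for a matrix $\Gamma$ with
$$\|\Gamma\|_{\rm op}^2\le C\epsilon^2nq_0^{-2r-1}\le C\epsilon^2/\Lambda.$$
Put $s^2=1+C\epsilon^2/\Lambda$. For any seminorm $F$ and $t>0$,
$$P\{F(\zeta+\Gamma\theta)\le t\}\ge P\{sF(\zeta)\le t\}.$$
Indeed, by (F2), removing the conditioning on $\theta$ can only lower the left side. So can increasing the resulting covariance $I+\Gamma\Gamma^T$ to $s^2I$.

It follows that $P\{N_k(\zeta+\mu)>sb_k\}\le\eta'^{1/2}$. By (A.11) and Theorem 3,
$$P\{F_k(\zeta+\mu)\ge t_k/s\}\le P\{F_k(\zeta)\ge t_k/s^2\}\le\eta'^{1/2}+C\epsilon.$$
If $F_k<t_k/s$ and $N_k\le sb_k$, then $F_kN_k^\kappa<\lambda_k$. By Lemma A.2 and (I), the probability of $\hat V_J\ne\emptyset$, averaged over $\theta$, is at most $p(2\eta'^{1/2}+C\epsilon)+o(1)$.

The law of $\theta$ does not depend on the design or the randomization. Average over these and use Jensen's inequality. Some $\theta$ giving the required separation then satisfies the stated bound. ∎

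### A.4. Proof of Theorem 2

Fix $k$ and take $J=\{k\}$. Note that $\Lambda\to\infty$ and $\Lambda=O(q^{1/2})$. With (2.4),
$$T_k=\|x'\|_O\,\|Ox''\|_1^\kappa,\qquad x'=\Sigma_k^{-1/2}\Pi_{k*}^T\hat s,\quad x''=\Sigma_k^{1/2}\tilde\gamma_{k*}.$$
The columns of $Q\Pi_{k*}\Sigma_k^{-1/2}$ form an orthonormal basis of the range of $Q$. Hence $|x'|=\sigma|Z'|$ and $|x''|=\sigma|QZ''|/f_0$. Both vectors are independent of $O$.

For a fixed unit vector $x$, Lemma A.4 shows that $\log\|x\|_O$ is within $O_p(1/\Lambda)$ of a nonrandom sequence. The variable $\|Ox\|_1$ has the law of $\|y\|_1/|y|$, with $y$ standard normal in $\mathbb R^{q+d}$. By the central limit theorem, its logarithm is within $O_p(q^{-1/2})$ of a nonrandom sequence. Therefore, for a nonrandom $\vartheta_n>0$ not depending on $\alpha$ or $k$,
$$T_k=\vartheta_n\,\frac{|Z'|}{q^{1/2}}\Big(\frac{|QZ''|}{q^{1/2}}\Big)^\kappa\exp\{O_p(1/\Lambda)\}.\tag{A.12}$$

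If $\alpha_k$ is constant, then $a^*\in\mathcal M_0$, and $|Q\mu|^2\le Cnq^{-2r}\le Cq/\Lambda$. By (A.2) and Lemma A.3, both ratios in (A.12) are $1+O_p(1/\Lambda)$. Take $\lambda_n=\vartheta_n\exp(B_1/\Lambda)$. For $B_1$ large, $P(T_k\ge\lambda_n)\le\eta/(2p)$ for all large $n$.

Now suppose $\Delta(\alpha_k)\ge B_2\{q/(n\Lambda)\}^{1/2}$. Apply Lemma A.1 to $a^*-H_0a^*$ and sum over the knot intervals. Since the $k$th coefficient of $H_0a^*$ is constant,
$$|Q\mu|\ge cn^{1/2}\Delta(\alpha_k)-Cn^{1/2}q^{-r}\ge(cB_2-C)(q/\Lambda)^{1/2}.$$
Given $B_3$, (A.2) shows that for $B_2$ large we have $|QZ|\ge q^{1/2}\exp(B_3/\Lambda)$, with probability at least $1-\eta/(4p)$ for large $n$. By Lemma A.3, with probability tending to one,
$$|Z'|\ge\min(2q^{1/2},\,|QZ|-C\delta_n),\qquad |QZ''|\ge|QZ|-C\delta_n.$$
Since $\delta_nq^{-1/2}=o(1/\Lambda)$, taking $B_3$ large in (A.12) gives $P(T_k\le\lambda_n)\le\eta/(2p)$.

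Lemma A.2, a union bound over $k$, and the vanishing probability of an exceptional design complete the proof. ∎
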